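# A Stochastic Algorithm for Robust LMIs That Beats the Center-of-Gravity Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note considers sequential sampling algorithms for robust linear matrix inequalities (LMIs) in $m$ variables. We assume that the LMIs hold robustly on a ball of radius $\varepsilon$, and that every infeasible point is detected with positive probability. We give an algorithm that reaches a robust solution with probability one and makes at most $2.16\,m\ln(1/\varepsilon)+O(1)$ corrections, where the last term depends on $m$ and on the initial data. The smallest leading constant known to us for such a worst-case bound is that of the center-of-gravity method. It exceeds $2.16$ for $m\ge70$ and tends to $2.1801\ldots$. We also prove that the center-of-gravity method with central cuts attains this limit on suitable instances, so it is not optimal in high dimension. The results count corrections; no bound on arithmetic cost is claimed.**

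***Index Terms*—Center-of-gravity method, cutting planes, linear matrix inequalities (LMIs), oracle complexity, uncertainty randomization.**

## I. Introduction

This note is concerned with the robust feasibility problem

$$\text{find } x\in\mathcal X \text{ such that } F(x,\Delta)\doteq F_0(\Delta)+\sum_{i=1}^m x_iF_i(\Delta)\preceq0,\quad\forall\Delta\in\mathbf\Delta. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^m$ is closed and convex, and the symmetric matrices $F_i$ depend on the uncertainty in an arbitrary measurable way. The problem is *strongly feasible* if, for some $x^*\in\mathcal X$ and $\varepsilon>0$,

$$F(x,\Delta)\preceq0\quad\text{whenever }\|x-x^*\|\le\varepsilon\text{ and }\Delta\in\mathbf\Delta. \tag{2}$$

Calafiore and Polyak [4, Theorem 1] draw one sample of $\Delta$ per iteration, and make a subgradient *correction* whenever the sampled LMI is violated. They prove finite termination with probability one. For the best value of their parameter, at most $R^2/\varepsilon^2$ corrections occur on any sample sequence, where $R=\|x_0-x^*\|$. (Their statement intersects the ball in (2) with $\mathcal X$, but their proof uses the whole ball, as we do.)

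Later work extended finite termination to more general iterations [11], and introduced ellipsoid and cutting-plane corrections [3], [9], [15]. The optimal *order* of the number of corrections is known from the theory of separation oracles: it is $m\ln(1/\varepsilon)$ for small $\varepsilon$ [13]. Efficient methods attain this order [8], [17], most recently in all regimes of dimension and accuracy with quadratic work per step [18].

To our knowledge, however, the best *leading constant* is still that of the 1965 center-of-gravity method of Levin [12] and Newman [14]. By Grünbaum's inequality [7], a cut through the centroid retains at most a fraction $1-(m/(m+1))^m$ of the volume. This gives $c_m\,m\ln(1/\varepsilon)+O(1)$ corrections, where

$$c_m=\frac{-1}{\ln\left(1-(m/(m+1))^m\right)}\ \nearrow\ c_\infty=\frac1{\ln(e/(e-1))}=2.1801\ldots$$

Our first result (Theorem 1) replaces $c_m$ by $2.16$, which is smaller for $m\ge70$. It uses the hypotheses of [4], takes one subgradient and one projection per correction, and needs no knowledge of $\varepsilon$ or $R$.

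Our second result (Theorem 2) shows that the center-of-gravity method really needs the constant $c_\infty-o(1)$ as $m\to\infty$. Thus the gain, although only about one percent, cannot be obtained by a sharper analysis of that method.

The main idea is to measure progress by something other than volume, since on a simplex no query point improves on Grünbaum's fraction. We use a size $V$ that scales like volume under affine maps, and prove that a cut through its own center retains less than $0.63$ of it, whereas $1-1/e>0.632$. The functional behind $V$ is, up to normalization, the $L^p$-polar volume of Berndtsson, Mastrantonis, and Rubinstein [1], and the center is their $L^p$-Santaló point with $p=1/24$. The cutting inequality (Lemma 6) and its algorithmic use appear to be new.

## II. Preliminaries and Properties of Cuts

We use the following standard facts; see [2]. Marginals and convolutions of log-concave functions are log-concave. Weak limits of log-concave laws are log-concave, and the means converge. A *body* is a compact convex set with nonempty interior.

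### A. Computation of Cuts

As in [4], let $\varphi(x,\Delta)$ be the Frobenius norm of the positive semidefinite part of $F(x,\Delta)$. It is convex in $x$ and vanishes exactly when $F(x,\Delta)\preceq0$. A subgradient $\partial\varphi$ is given in [4, Lemma 5]. We write $[\xi]_{\mathcal X}$ for the projection of $\xi$ onto $\mathcal X$. The following treatment of $\mathcal X$ is adapted from [5].

*Lemma 1:* Assume (2), and let $x=[\xi]_{\mathcal X}$ satisfy $\varphi(x,\Delta)>0$. Then

$$g=\frac{\partial\varphi(x,\Delta)}{\|\partial\varphi(x,\Delta)\|}+\frac{\xi-x}{\|\xi-x\|}, \tag{3}$$

with the second term omitted if $\xi=x$, satisfies $\|g\|\le2$ and $g^T(\xi-x^*)\ge\varepsilon$.

*Proof:* The subgradient is nonzero because $x$ does not minimize $\varphi(\cdot,\Delta)$. Call the two terms $g_1$ and $g_2$. The subgradient inequality at the feasible point $x^*+\varepsilon g_1$ gives $g_1^T(x-x^*)\ge\varepsilon$, so $g_1^T(\xi-x^*)\ge\varepsilon-\|\xi-x\|$. The projection property gives $g_2^T(\xi-x^*)\ge\|\xi-x\|$. Add these inequalities. □

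### B. Size and Center of a Body

Fix $q=24$. For a body $K\subset\mathbb R^d$, define

$$L_K(\theta)=\int_Ke^{\theta^Ty}dy,\qquad Z(K,x)=\int_{\mathbb R^d}e^{q\theta^Tx}L_K(\theta)^{-q}d\theta,$$

$$V(K)=\Big(\min_xZ(K,x)\Big)^{-1/(q+1)}.$$

*Lemma 2:* The following hold.

1) $Z(K,\cdot)$ has a unique minimizer $c(K)$, which is interior to $K$. If $c(K)=0$, then $\int\theta L_K(\theta)^{-q}d\theta=0$.
2) $V$ is monotone under inclusion, and $V(AK+a)=|\det A|\,V(K)$ for invertible $A$.
3) If $K$ lies in the unit ball, then $V(K)\le(2\pi e/d)^{d/2}$.
4) If $K$ has a center of symmetry, then $V(K)\ge(8/9)^d\operatorname{vol}K$.

*Proof:* 1) For interior $x$, the integrand of $Z$ decays exponentially. For any other $x$, there is $g\ne0$ with $g^T(y-x)\le0$ on $K$. The integrand is then nondecreasing along every line in direction $g$, so $Z=\infty$. By Fatou's lemma, $Z(K,\cdot)$ is lower semicontinuous. It is also strictly convex and differentiable on the interior of $K$. The claims follow.

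2) Monotonicity is immediate, and the rest is a change of variables.

3) Bounding the indicator of $K$ by $e^{d(1-\|y\|^2)/2}$ gives $L_K(\theta)\le(2\pi e/d)^{d/2}e^{\|\theta\|^2/(2d)}$. Hence

$$Z(K,x)\ge(2\pi e/d)^{-qd/2}(2\pi d/q)^{d/2}\ge(2\pi e/d)^{-(q+1)d/2}.$$

4) Assume $K=-K$, with support function $h_K$ and polar $K^\circ$. For $y\in K$, we have $(y+qK)/(q+1)\subseteq K$. Jensen's inequality therefore gives

$$L_K(\theta)\ge(1+1/q)^{-d}\,e^{h_K(\theta)/(q+1)}\operatorname{vol}K.$$

It follows that $Z(K,0)\le(1+1/q)^{(q+1)d}(\operatorname{vol}K)^{-q}\,d!\operatorname{vol}K^\circ$. The Blaschke–Santaló inequality [2] implies $d!\operatorname{vol}K\operatorname{vol}K^\circ\le(2\pi)^d$. Finally, $(25/24)(2\pi)^{1/25}<9/8$. □

### C. Effect of a Central Cut

The next lemma collects classical comparisons with exponential laws.

*Lemma 3:* Let $Y$ have a compactly supported log-concave density $f$ and variance $\sigma^2$.

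1) If $Y\ge0$, then $f(0^+)EY\le1$ and $\sigma\le EY$.
2) For $|\delta|<1/\sigma$, we have $Ee^{\delta Y}Ee^{-\delta Y}\le(1-\sigma^2\delta^2)^{-1}$.

*Proof:* On $(0,\infty)$, the set where $f$ exceeds an exponential density $\tilde f$ is a bounded interval, with endpoints $y_1,y_2$. (If it is empty, there is nothing to prove.) We have $\int\psi(f-\tilde f)\le0$ whenever $\psi$ is nonpositive on this interval and nonnegative elsewhere.

For the first claim, assume $f(0^+)>0$ and choose $\tilde f(0)=f(0^+)$. Then $y_1=0$, and we take $\psi=y-y_2$. For the second, match the means and take $\psi=(y-y_1)(y-y_2)$.

For 2), let $Y'$ be an independent copy of $Y$. Compare the log-concave law of $|Y-Y'|$ with the exponential law of mean $\sigma$; both have second moment $2\sigma^2$. Since $\cosh\delta y$ is convex in $y^2$, we may take $\psi=\cosh\delta y-a_0-a_1y^2$, vanishing at $y_1$ and $y_2$. □

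The main estimate bounds the spread of the part retained by a cut.

*Lemma 4:* Let $Y$ have a compactly supported log-concave density $f$, with $0$ interior to its support. Put

$$p=e^{-\ell}=\Pr(Y>0),\qquad b=f(0)/p,\qquad\beta=b\,E[Y\mid Y>0],$$

$$\sigma^2=\operatorname{Var}(Y\mid Y<0),\qquad\gamma=E[Y\mid Y>0]-EY.$$

Then

$$\sigma\,e^{14(bEY+\beta/24)}\le\frac{e^{175/12}}{\sqrt{12}}\,\gamma\,p^{14}\left(1+0.0035\,\ell^{-8}\right). \tag{4}$$

*Proof:* By scaling, assume $b=1$. Lemma 3 gives $z\doteq1-\beta\in[0,1]$. Also $f(y)\le pe^{-y}$ for $y<0$. Otherwise, log-concavity would force $f(y)<pe^{-y}$ for all $y>0$, contradicting $\Pr(Y>0)=p$.

*Step 1: a comparison law.* Let $E_1,E_2$ be independent standard exponential variables. For $0\le s\le e^\ell-1$, put

$$a_s=\ell-\ln(1+s),\qquad Y_s=E_1-sE_2-a_s,\qquad D=s-\ln(1+s).$$

The density $f_s$ of $Y_s$ equals $pe^{-y}$ on $[-a_s,\infty)$. Below $-a_s$ it is log-affine, or zero if $s=0$. Moreover, $EY_s=1-\ell-D$.

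For some $s$, the variables $Y$ and $Y_s$ have the same conditional mean on $(-\infty,0)$. Indeed, at $s=0$ the conditional mean of $Y$ is at most that of $Y_s$, because $(y+\ell)(f-f_0)\le0$ for $y<0$. At $s=e^\ell-1$, the conditional mean of $Y_s$ is $-(1-p)/p$, and Lemma 3 gives the opposite inequality.

Fix such an $s$. The set $\{y<0:f>f_s\}$ is a bounded interval, so the quadratic comparison used in Lemma 3 yields $\sigma^2\le\operatorname{Var}(Y_s\mid Y_s<0)$. We compute the latter from $\operatorname{Var}Y_s=1+s^2$ by the law of total variance. This gives

$$\sigma^2\le1+\frac{s^2}{1-p}-\frac{p(\ell+D)^2}{(1-p)^2}. \tag{5}$$

We also have $EY=1-\ell-D-pz$ and $\gamma=\ell+D-(1-p)z$. Thus (4) is equivalent to

$$\frac{\sqrt{12}\,\sigma}{\gamma}\,e^{-14D-(14p+7/12)z}\le1+0.0035\,\ell^{-8}. \tag{6}$$

*Step 2: elementary bounds.* The partial fraction expansion

$$\chi(\ell)\doteq\frac{\ell}{1-p}=1+\frac\ell2+\sum_{j\ge1}\frac{2\ell^2}{\ell^2+4\pi^2j^2}$$

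shows that $\chi$ is increasing, that $\chi\ge1+\ell/2$, and that

$$\chi'=\frac{1-p-p\ell}{(1-p)^2}\le\frac12+\frac\ell6.$$

Note that $\chi(1)<1.6$. From $(\sinh v)/v\le e^{v^2/6}$ with $v=\ell/2$, we get

$$1-\frac{p\ell^2}{(1-p)^2}\le\frac{\ell^2}{12}. \tag{7}$$

Let $u=\sqrt{2D}$. Since $\ln(1+u+u^2/2)\le u$, we have $s\le u+u^2/2$. Comparing derivatives in $s$ gives $D\ge3s^2/(6+4s)$. Together these imply $s^2\le u^2+2u^3/3+u^4/3$. Using also $(\ell+D)^2\ge\ell^2+\ell u^2$ in (5), we obtain

$$12\sigma^2\le\ell^2+(6+2\ell)u^2+\frac{8u^3+4u^4}{1-p}. \tag{8}$$

*Step 3: dependence on $D$.* We use $12.8v^3\le\frac73v^2+18v^4$. If $\ell\ge1$, then (8) gives

$$12\sigma^2/\ell^2\le1+8u^2+12.8u^3+6.4u^4\le(1+7u^2)^2=(1+14D)^2.$$

If $\ell\le1$, put $\omega=u/\ell$. Then

$$\begin{aligned}12\sigma^2/\ell^2&\le1+(6+2\ell)\omega^2+12.8\omega^3+6.4\ell\omega^4\\&\le1+(25/3+2\ell)\omega^2+(18+6.4\ell)\omega^4\\&\le\left(1+(14/3+\ell/2)\omega^2\right)^2\\&\le(1+\ell\omega^2/2)^2(1+14\omega^2/3)^2.\end{aligned}$$

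In both cases,

$$\sqrt{12}\,\sigma\le(\ell+D)(1+14\kappa D),\qquad\kappa=\max\{1,2/(3\ell^2)\}.$$

The maximum of $(1+\kappa v)e^{-v}$ over $v\ge0$ is attained at $v=1-1/\kappa$. It equals $1$ if $\kappa=1$. Otherwise it equals

$$\kappa e^{-v}\le1+\tfrac12\kappa v^2=1+\tfrac12\kappa^4v^2(1-v)^3\le1+0.01728\,\kappa^4.$$

Therefore

$$\sqrt{12}\,\sigma e^{-14D}\le(\ell+D)(1+0.0035\,\ell^{-8}). \tag{9}$$

*Step 4: dependence on $z$.* Suppose $\ell\ge0.3$. Then $1+2/\ell\le e^{14p+7/12}$. Indeed, on $[0.3,1]$, $[1,3]$, and $[3,\infty)$, the left side is at most $8$, $3$, and $5/3$, while the right side exceeds $100$, $3.5$, and $1.7$, respectively. By $\chi\ge1+\ell/2$ and concavity of the logarithm,

$$\frac\gamma{\ell+D}\ge1-\frac{2z}{2+\ell}\ge(1+2/\ell)^{-z}\ge e^{-(14p+7/12)z}.$$

Together with (9), this proves (6).

If $\ell<0.3$, Lemma 3 gives $\gamma\ge(1-p)E[-Y\mid Y<0]\ge(1-p)\sigma$. The left side of (6) is then at most $1.6\sqrt{12}/\ell\le0.0035\,\ell^{-8}$. □

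We now integrate (4) over all exponential tilts of a density.

*Lemma 5:* Let $f$ be a compactly supported log-concave function on $\mathbb R$, with $0$ interior to its support. Put

$$L(t)=\int f(y)e^{ty}dy,\qquad L_-(t)=\int_{y<0}f(y)e^{ty}dy,\qquad I=\int L(t)^{-q}dt.$$

Let $\bar t$ be the mean of the density $L^{-q}/I$. Then, for every real $a$,

$$J\doteq\int L_-(t)^{-q}e^{a(t-\bar t)}dt\ge e^{11.575}I.$$

*Proof:* Assume $J<\infty$. Let $Y_t$ have density $f(y)e^{ty}/L(t)$, and regard the quantities of Lemma 4 as functions of $t$. Differentiation gives $\ell'=-\gamma<0$ and $b'=-\beta\in[-1,0]$.

Since $L^{-q}$ decays exponentially and $b$ grows at most linearly, the derivative

$$(bL^{-q})'=-(qbEY_t+\beta)L^{-q}$$

has integral zero. Thus the exponent below has mean zero under $L^{-q}/I$, and Jensen's inequality yields

$$I\le\int L(t)^{-q}\,e^{a(t-\bar t)+14(bEY_t+\beta/24)}dt. \tag{10}$$

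Fix $t$, and let $\mu(\delta)=E[e^{\delta Y_t}\mid Y_t<0]$. Substitute $t+\delta$ for the variable in $J$, and pair $\delta$ with $-\delta$. The arithmetic–geometric mean inequality and Lemma 3 give

$$\frac{J}{L_-(t)^{-q}e^{a(t-\bar t)}}=\int\mu(\delta)^{-q}e^{a\delta}d\delta\ge\int\big(\mu(\delta)\mu(-\delta)\big)^{-12}d\delta\ge\frac{C}{\sigma}, \tag{11}$$

where $C=\int_{-1}^1(1-v^2)^{12}dv=0.496338\ldots$

Insert $L^{-q}=(1-p)^{24}L_-^{-q}$, (11), and (4) into (10). Since $\gamma\,dt=dp/p$,

$$I\le\frac{Je^{175/12}}{C\sqrt{12}}\int_0^1p^{13}(1-p)^{24}\left(1+0.0035\,\ell^{-8}\right)dp. \tag{12}$$

By (7), $\ell^{-2}\le p/(1-p)^2+1/12$. Let $\nu_j$ be the $j$th moment of $p/(1-p)^2$ under the beta law with parameters $(14,25)$. Then $\nu_0=1$ and

$$\frac{\nu_{j+1}}{\nu_j}=\frac{(14+j)(38-j)}{(24-2j)(23-2j)}.$$

So $\nu_1,\ldots,\nu_4$ are at most $0.964$, $1.158$, $1.755$, and $3.413$. The mean of $\ell^{-8}$ is therefore at most

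$$\nu_4+\nu_3/3+\nu_2/24+\nu_1/432+12^{-4}<4.05.$$

Hence the integral in (12) is less than $1.0142\,B(14,25)$, where $1/B(14,25)=38\binom{37}{13}=135\,373\,757\,400$. Taking logarithms,

$$\ln(J/I)\ge25.6313+1.2424-0.7005-14.5834-0.0142>11.575.\qquad\square$$

The passage to higher dimension loses nothing.

*Lemma 6:* Let $K\subset\mathbb R^d$ be a body, and let $H$ be a closed half-space with $c(K)$ on its boundary. Then

$$V(K\cap H)\le e^{-0.463}\,V(K).$$

*Proof:* Assume $c(K)=0$ and $H=\{y_1\le0\}$. Write $\theta=(t,\eta)$ and $y=(y_1,y')$. For fixed $\eta$, the function

$$f_\eta(y_1)=\int\mathbf 1_K(y_1,y')\,e^{\eta^Ty'}dy'$$

satisfies the hypotheses of Lemma 5. Its transforms $L$ and $L_-$ are $L_K(\cdot,\eta)$ and $L_{K\cap H}(\cdot,\eta)$. Let $I_\eta$ and $\bar t_\eta$ be the corresponding quantities. By Fubini's theorem and Lemma 2,

$$\int I_\eta\,d\eta=Z(K,0),\qquad\int(\bar t_\eta,\eta)\,I_\eta\,d\eta=0.$$

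For any $x=(x_1,x')$, apply Lemma 5 with $a=qx_1$, and then Jensen's inequality:

$$Z(K\cap H,x)\ge e^{11.575}\int e^{q(\bar t_\eta x_1+\eta^Tx')}I_\eta\,d\eta\ge e^{11.575}Z(K,0).$$

The claim follows because $11.575/25=0.463$. □

## III. Algorithm for Feasible Case

Choose $x_0\in\mathcal X$ and any unit of length $h>0$. To avoid requiring a bound on $R$, we work in homogeneous coordinates, as is usual for the perceptron. Start from the half-ball

$$K_0=\{(z,\zeta)\in\mathbb R^m\times\mathbb R:\ \|z\|^2+\zeta^2\le1,\ \zeta\ge0\}.$$

At iteration $k$, set

$$(z_k,\zeta_k)=c(K_k),\qquad\xi_k=x_0+hz_k/\zeta_k,\qquad x_k=[\xi_k]_{\mathcal X}. \tag{13}$$

Lemma 2 ensures $\zeta_k>0$. By symmetry $z_0=0$, so the first iterate is $x_0$.

Draw an independent sample $\Delta^k$ from a fixed distribution on $\mathbf\Delta$. If $\varphi(x_k,\Delta^k)=0$, keep $K_{k+1}=K_k$. Otherwise, compute $g_k$ from (3) and make the correction

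$$K_{k+1}=K_k\cap\{(z,\zeta):\ g_k^T(z-\zeta z_k/\zeta_k)\le0\}. \tag{14}$$

The requirement on the distribution is that of [4].

*Assumption 1:* Every $x\in\mathcal X$ that does not solve (1) satisfies $\Pr(F(x,\Delta)\not\preceq0)>0$.

*Theorem 1:* Assume (2), and let $r=\|x_0-x^*\|+h$. On every sample sequence, the recursion (13), (14) makes at most

$$M=2.16\left[m\ln\left(56\max\left\{1,\frac{r}{\varepsilon\sqrt m}\right\}\right)+\ln\frac{10r}{h}\right] \tag{15}$$

corrections. If Assumption 1 also holds, then with probability one the iterates are eventually constant and solve (1).

*Proof:* Let $K$ be the body after $N$ corrections. By Lemmas 2 and 6,

$$V(K)\le e^{-0.463N}\left(\frac{2\pi e}{m+1}\right)^{(m+1)/2}\le e^{-0.463N}\left(\frac{2\pi e}{m}\right)^{m/2}\sqrt{\pi e}. \tag{16}$$

For a lower bound, define

$$S=\{v\in\mathbb R^m:\ \|v\|\le r,\ |g_j^Tv|\le\varepsilon\text{ for each of the $N$ corrections }j\}.$$

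Consider the image of $S\times[1,2]$ under the linear map

$$(v,\tau)\mapsto\frac1{3r}\big(\tau(x^*-x_0)+v,\ \tau h\big).$$

This image lies in $K_0$. It also satisfies every cut, since Lemma 1 gives

$$g_j^Tv-\tau g_j^T(\xi_j-x^*)\le\varepsilon-\tau\varepsilon\le0.$$

It is centrally symmetric, so Lemma 2 yields

$$V(K)\ge(8/9)^{m+1}\,h\,(3r)^{-m-1}\operatorname{vol}S. \tag{17}$$

We estimate $\operatorname{vol}S$ by a Gaussian argument that goes back to Gluskin [6]. Let $G$ be the centered Gaussian measure with covariance $s^2$ times the identity, where $s=\frac1{10}\min\{\varepsilon,r/\sqrt m\}$. The ball defining $S$ has measure at least $0.99$, by Markov's inequality. Since $\|g_j\|\le2$, each slab has measure at least $1-e^{-25/2}>e^{-10^{-5}}$.

The Khatri–Šidák inequality [10], [16] states that $G(A\cap T)\ge G(A)G(T)$ when $A$ is convex, $T$ is a slab, and both are symmetric about the origin. Applying it $N$ times,

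$$\operatorname{vol}S\ge(2\pi s^2)^{m/2}G(S)\ge0.99\,(2\pi s^2)^{m/2}e^{-10^{-5}N}.$$

Combining this with (16) and (17), we obtain

$$e^{0.46299N}\le\left(\frac{27\sqrt e\,r}{8s\sqrt m}\right)^m\frac{27\sqrt{\pi e}}{7.92}\,\frac rh\le\left(56\max\left\{1,\frac r{\varepsilon\sqrt m}\right\}\right)^m\frac{10r}{h}.$$

Since $1/0.46299<2.16$, we have $N\le M$.

The iterate changes only at corrections. Under Assumption 1, an iterate that does not solve (1) triggers a correction with a fixed positive probability at each subsequent sample. It is therefore almost surely not the final iterate. □

*Remarks:* For fixed $m$, $R$, and $h$, the bound is $2.16\,m\ln(1/\varepsilon)+O(1)$. With $h=R$, it is below $R^2/\varepsilon^2$ whenever $R\ge5\varepsilon\sqrt m$. At low accuracy, the bound of [4] remains the smaller one.

The count (15) uses no randomness. It therefore holds for any convex feasibility problem given by a separation oracle, including an adaptive one. All comparisons in this note concern such worst-case counts, not expected counts for internally randomized rules.

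## IV. Lower Bound for the Center-of-Gravity Method

In this section $\mathcal X$ is a body. The center-of-gravity method starts from $K_0=\mathcal X$ and takes $x_k$ to be the centroid of $K_k$. Upon a violation, it intersects $K_k$ with the central cut $\{x:\partial\varphi(x_k,\Delta^k)^T(x-x_k)\le0\}$.

Sharpness of Grünbaum's inequality concerns a single cut. We show that nearly extremal cuts can continue indefinitely.

*Theorem 2:* Let $0<c<c_\infty$. For every sufficiently large $m$, there are a polytope $\mathcal X\subset\mathbb R^m$ and $r_0>0$ with the following property. For every sufficiently small $\varepsilon$, there is a finite family of scalar inequalities, with a sampling distribution, that satisfies (2) and Assumption 1, and on which the center-of-gravity method makes at least $c\,m\ln(r_0/\varepsilon)-1$ corrections with probability at least $1/2$.

*Proof:* For $\delta,\lambda>0$, define

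$$P=\{x\ge0:\ x_i+\delta\|x\|_1\le\delta me^{\lambda i/m},\ i=1,\ldots,m\},$$

$$Ax=e^{-\lambda/m}(x_2,\ldots,x_m,x_1).$$

The map $A$ is a similarity with $|\det A|=e^{-\lambda}$. Writing $y=m-\|x\|_1$, direct substitution gives

$$AP=P\cap\{x_m\le\delta y\},\qquad A^2P=AP\cap\{x_{m-1}\le\delta y-\delta m(1-e^{-\lambda/m})\}. \tag{18}$$

We shall choose the parameters so that the centroid of $P$ lies on the hyperplane $x_m=\delta y$.

First fix $\delta,\lambda$ and let $m\to\infty$. The polytope $P$ lies in the simplex $\{x\ge0:\|x\|_1\le me^{\lambda/m}\}$. Take a uniform point of this simplex, and put $w=me^{\lambda/m}-\|x\|_1$. Any fixed number of the variables $w,x_1,\ldots,x_m$ converge jointly to independent standard exponentials. Moreover, $\Pr(x_i>a)\le e^{-a/2}$ for large $m$, and $y-w\to-\lambda$.

The $i$th constraint of $P$ reads

$$x_i\le\delta\big(w+m(e^{\lambda i/m}-e^{\lambda/m})\big),$$

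and its right side is at least $\delta\lambda(i-1)$. The probability that some constraint with $i>i_0$ fails thus tends to zero as $i_0\to\infty$, uniformly in large $m$. Consequently, conditioning on $P$ becomes, in the limit, conditioning independent exponentials on the event

$$E_i\le\delta\big(E_0+\lambda(i-1)\big)\quad\text{for all }i\ge1.$$

This event has positive probability, and it is independent of the limits of $x_m$ and $x_{m-1}$. Hence, for $x$ uniform on $P$, the triple $(y,x_m,x_{m-1})$ converges in law to $(Y,E',E'')$, with independent components and $E',E''$ standard exponential.

Let $\Psi(v)=\max\{0,1-e^{-v}\}$. Passing to the limit in the volume ratios given by (18), we find

$$E\Psi(\delta Y)=e^{-\lambda},\qquad E\big[\Psi(\delta Y)\Psi(\delta Y-\delta\lambda)\big]=e^{-2\lambda}.$$

Since $\Psi$ is $1$-Lipschitz with values in $[0,1]$, these identities imply $\operatorname{Var}\Psi(\delta Y)\le\delta\lambda$. Thus $\delta Y\to-\ln(1-e^{-\lambda})$ in probability as $\delta\to0$. The laws of $y$, $x_m$, and $\delta Y$ are log-concave, so the means converge as well:

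$$\lim_{\delta\to0}\lim_{m\to\infty}E(\delta y-x_m)=-\ln(1-e^{-\lambda})-1.$$

The right side is negative at $\lambda=1/c$ and positive at $\lambda=1/(2c_\infty)$. Fix a sufficiently small $\delta$. For every large $m$, continuity gives $\lambda<1/c$ for which the centroid $\bar x_0$ of $P$ satisfies $x_m=\delta y$.

Put $\mathcal X=P$ and $\bar x_j=A^j\bar x_0$. Then $\bar x_j$ is the centroid of $A^jP$, and there are unit vectors $g_j$ with

$$A^{j+1}P=A^jP\cap\{x:g_j^T(x-\bar x_j)\le0\}.$$

Choose $r_0$ so that $P$ contains the ball of radius $2r_0$ about $\bar x_0$. Let $N=\lfloor(m/\lambda)\ln(r_0/\varepsilon)\rfloor$. For $j\le N$, the body $A^jP$ contains the ball of radius $2\varepsilon$ about $\bar x_j$. Define

$$F(x,j)=g_j^T(x-\bar x_j)+\varepsilon,\qquad j=0,\ldots,N-1.$$

Then $\bar x_j$ violates inequality $j$, while the ball of radius $\varepsilon$ about $\bar x_j$ satisfies all earlier inequalities. In particular, (2) holds with $x^*=\bar x_N$.

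Give index $j$ probability proportional to $(2N)^{-j}$, so that Assumption 1 holds. Index $j$ appears before all larger indices with probability at least $1-1/(2N)$. With probability at least $1/2$, the first appearances therefore occur in increasing order. The method then visits $\bar x_0,\ldots,\bar x_N$ and makes $N$ corrections. □

*Remark:* Take $c=2.18$ and fix a sufficiently large $m$. For all sufficiently small $\varepsilon$, this lower bound exceeds the upper bound (15) on the same instances.

## V. Applications

### A. Convex Minimization and Approximate Feasibility

Lemma 6 also improves the classical bound $\lceil2.181\,m\ln(1/\alpha)\rceil$ for minimizing a convex function to relative accuracy $\alpha$ [13].

*Corollary 1:* Let $f:\mathbb R^m\to\mathbb R$ be convex, let $\mathcal X$ be a body, and let $0<\alpha<1$. Then $N=\lceil2.16\,m\ln(1/\alpha)\rceil$ exact evaluations of $f$ and a subgradient suffice to find $x\in\mathcal X$ with

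$$f(x)-\min_{\mathcal X}f\le\alpha\left(\max_{\mathcal X}f-\min_{\mathcal X}f\right).$$

*Proof:* Start from $K_0=\mathcal X$, and cut $K_j$ through $c(K_j)$ using a subgradient there. Stop if the subgradient vanishes. Otherwise, Lemma 6 gives $V(K_N)<\alpha^mV(\mathcal X)$.

Let $\tilde x$ minimize $f$ on $\mathcal X$. By Lemma 2, some point $y\in(1-\alpha)\tilde x+\alpha\mathcal X$ has been removed, say at step $j$. Then

$$f(c(K_j))<f(y)\le(1-\alpha)f(\tilde x)+\alpha\max_{\mathcal X}f.$$

Return the best queried point. □

This applies to the approximate feasibility criterion $f(x)=E\varphi(x,\Delta)$ of [4] whenever $\mathcal X$ is a body and the expectation can be evaluated exactly, as with a finite uncertainty set.

### B. Quadratic Stability of Interval Plant

Let $A_1,\ldots,A_v$ be the $n\times n$ vertex matrices of an interval plant, with spectral norms at most $a$. Take $\mathcal X=\{Q=Q^T:Q\succeq I\}$ with the Frobenius norm, and $F(Q,j)=A_j^TQ+QA_j$.

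If some $Q^*\in\mathcal X$ satisfies $F(Q^*,j)\preceq-\eta I$ for all $j$, with $\eta>0$, then (2) holds with $\varepsilon=\eta/(2a)$. Under uniform sampling of the vertices, Theorem 1 yields a common solution of the Lyapunov inequalities with probability one. For fixed $n$, $a$, and $h$, and bounded $\|Q_0-Q^*\|$, the number of corrections is at most

$$1.08\,n(n+1)\ln(1/\eta)+O(1)\qquad(\eta\to0).$$

The leading term is below the center-of-gravity bound for $n\ge12$.

## VI. Conclusion

Under strong feasibility, the worst-case number of corrections for a robust LMI can be reduced to $2.16\,m\ln(1/\varepsilon)+O(1)$. For large $m$ and small $\varepsilon$, the center-of-gravity method with central cuts does not meet this bound.

Two questions are left open. The first is the optimal constant, which lies between the classical bisection lower bound $1/\ln2=1.44\ldots$ and $2.16$. The second is computational: the center $c(K)$ minimizes a convex function defined by integrals, and we have not analyzed the cost of approximating it.
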